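# Convergence of Change-Point Control Limits for Normal Errors with Known Variance, and a Counterexample with Estimated Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Change-point control charts for individual observations and for profiles use time-varying control limits, chosen so that the conditional false alarm probability equals $\alpha$ at every time. On numerical evidence these limits are believed to converge, and in practice they are frozen after finitely many steps. This paper proves convergence for the self-starting likelihood ratio chart for a univariate mean, with no restriction on the candidate change points. The errors are assumed normal with known variance, and $\alpha$ is assumed to lie below an absolute constant, which we do not evaluate. The limit is identified, and it depends neither on the number of initial observations nor on whether the mean is known. Under the same error assumptions, the result covers a profile chart based on orthonormal coefficients, for any $\alpha$ if there are enough design points. We also show that the belief is false in general. When the variance is estimated, there is a symmetric error distribution with a finite moment generating function for which the limits fail to converge, whatever the value of $\alpha$.

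**Key words and phrases:** Change point, Control limit, Gaussian correlation inequality, Generalized likelihood ratio test, Inverse first-passage problem, Profile monitoring, Statistical process control.

## 1. Introduction

In many applications of statistical process control (SPC), monitoring must begin before the in-control (IC) parameters can be estimated accurately. The change-point formulation meets this need. After each new observation, the data are split in every possible way, and a signal is given if the largest two-sample statistic exceeds a control limit. Since the distribution of this maximum changes over time, the limit must change too. The standard choice makes the probability of a false alarm, given no earlier alarm, equal to a constant $\alpha$, so that the IC run length is geometric.

This calibration was advocated by Margavio et al. (1995), and was built into the change-point chart by Hawkins, Qiu and Kang (2003). It has since been used for variances and for multivariate data. See, for instance, Hawkins and Zamba (2005), Zamba and Hawkins (2006), and Ross (2014). Zou, Qiu and Hawkins (2009) use it for nonparametric profiles, with limits computed by the bootstrap. Only finitely many limits can be simulated. From their own computations and those of Hawkins, Qiu and Kang (2003), they conclude that the limits approach a constant, and they recommend using the last computed limit from then on.

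To our knowledge, this convergence has not been proved for a chart that searches over all past change points. Siegmund and Venkatraman (1995) approximate the run length of the known-parameter chart as a constant limit tends to infinity, which is a different regime. Finding limits that yield a given run length distribution is an inverse first-passage problem. The theory of that problem concerns existence, uniqueness and computation for diffusions (Zucca and Sacerdote (2009); Chen et al. (2011); Ekström and Janson (2016)).

There are three difficulties. First, the charting statistic tends to infinity in probability under the IC model, so any stability must come from conditioning on survival, an exponentially unlikely event. Second, the statistic is not Markov and never forgets an observation. Third, each limit is defined implicitly by all earlier ones. Knowing the long-run alarm rate of every constant limit does not rule out persistent oscillation in this recursion.

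In this article, we prove convergence for the univariate chart with normal errors, known variance and sufficiently small $\alpha$. We also construct a chart with estimated variance whose limits oscillate forever. The results are stated in Section 2, and an application to profiles is given in Section 3. Section 4 lists the cases that remain open. All proofs are in the Appendix.

## 2. Methodology

The chart is defined in Subsection 2.1. Convergence of its limits is discussed in Subsection 2.2, and failure of convergence in Subsection 2.3.

### 2.1. Change-point model and control limits

Under the IC model, $Y_j=\mu+\varepsilon_j$, where $\mu$ is unknown and the errors are i.i.d. with distribution $F$, mean 0 and variance $\sigma^2$. The first $m_0\ge1$ observations are known to be IC. Let $\bar Y_{k,t}$ be the average of $Y_{k+1},\dots,Y_t$. For $t>m_0$, the generalized likelihood ratio (GLR) statistic is

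$$
lr_t=\max_{m_0\le k<t}T_{k,t},\qquad T_{k,t}=\sqrt{\frac{k(t-k)}{t}}\,\frac{|\bar Y_{0,k}-\bar Y_{k,t}|}{\sigma}. \tag{2.1}
$$

The chart signals when $lr_t>h_t$, where the limits are defined recursively by

$$
\Pr(lr_t>h_t\mid lr_s\le h_s,\ m_0<s<t)=\alpha. \tag{2.2}
$$

When $\mu$ is known, $T_{k,t}$ is replaced by $\sqrt{t-k}\,|\bar Y_{k,t}-\mu|/\sigma$.

### 2.2. Convergence of the control limits

For a random walk $W_0=0,W_1,\dots$ with standard normal steps, define

$$
Z_n(c)=\Pr\big(|W_u-W_k|\le c\sqrt{u-k},\ 0\le k<u\le n\big),\qquad \lambda(c)=-\lim_{n\to\infty}\frac{\log Z_n(c)}{n}.
$$

The limit exists because $Z_{m+n}\le Z_mZ_n$. Let $z$ be the upper $\alpha/2$ quantile of $N(0,1)$.

**Theorem 1.** *There are absolute constants $\alpha_0>0$ and $C_0<\infty$ with the following property. Suppose that $F$ is normal, $\sigma$ is known, and $0<\alpha\le\alpha_0$. Then, for every $m_0\ge1$ and whether or not $\mu$ is known, the limits in (2.2) satisfy $z\le h_t\le z+C_0$ and*

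$$
\lim_{t\to\infty}h_t=h^*,
$$

*where $h^*$ is the unique solution of $e^{-\lambda(h^*)}=1-\alpha$.*

The proof also describes the effect of freezing the limits.

**Corollary 1.** *Under the assumptions of Theorem 1, use the limit $h_{t_1}$ at all times $t\ge t_1$. Then the conditional false alarm probability converges, as $t\to\infty$, to $1-e^{-\lambda(h_{t_1})}$. This value tends to $\alpha$ as $t_1\to\infty$.*

**Remark 1** The main task is to show that the current alarm probability has a summable dependence on past limits. Two estimates are combined. For a constant limit and an arbitrary past, the normalized probability of surviving $L$ more steps changes by roughly $1/L$ when $L$ increases by one (Lemma 6). We prove this by inserting and deleting pieces of the path, an idea that comes from Kesten's (1963) work on self-avoiding walks. Since $\sum1/L$ diverges, this is not enough. A further power of $L$ is gained because a path that comes close to the limit over a short window usually leaves almost no trace in the distant future (Lemmas 3 and 4). □

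### 2.3. Estimated variance

Now replace $\sigma$ in (2.1) by the sample standard deviation $\hat\sigma_t$ of $Y_1,\dots,Y_t$, take $m_0\ge2$, and solve (2.2) under the true $F$. This is the chart of Hawkins, Qiu and Kang (2003), since their two-sample $t$ statistic is an increasing function of the resulting $T_{k,t}$.

**Theorem 2.** *Consider the chart with estimated variance and $m_0\ge2$. Let $\alpha\in(0,1)$, and let $(h_t)$ be any solution of (2.2).*

*(i) If $F$ has a symmetric density and $\liminf_{M\to\infty}M^{-2}|\log F([M,M+1])|=0$, then $\liminf_t h_t=0$.*

*(ii) There is such an $F$, not depending on $\alpha$ or $m_0$ and with an everywhere finite moment generating function, for which also $\limsup_t h_t\ge1/2$.*

**Remark 2** Part (i) applies to the Student, logistic and Laplace distributions. Very long runs can be produced by early observations that inflate $\hat\sigma_t$, and (2.2) lowers the limits to compensate. The theorem concerns arbitrarily late times, and does not say that a frozen chart performs badly over typical run lengths. □

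## 3. Application to Monitoring Profiles

Let $y_{ij}=g(x_i)+\varepsilon_{ij}$, for $i=1,\dots,n$, where $g$ is unknown and the errors are i.i.d. normal with known variance. Expand each profile in a fixed orthonormal basis of $\mathbb R^n$, such as a discrete wavelet basis. Compute (2.1) for each of the $n$ coefficient sequences, and chart the largest value.

The coefficient sequences are independent, so the survival probability is the $n$th power of the univariate one. The limits satisfying (2.2) are therefore the univariate limits for the rate $1-(1-\alpha)^{1/n}$. Theorem 1 gives the following result.

**Corollary 2.** *For this profile chart, let $\alpha\in(0,1)$ and $n\ge\log(1-\alpha)/\log(1-\alpha_0)$. Then the limits converge to the solution of $e^{-n\lambda(h)}=1-\alpha$.*

## 4. Concluding Remarks

We have shown that the limits of the univariate GLR chart converge for normal errors, known variance and small $\alpha$, although the chart has infinite memory. We have also shown that no such theorem holds for arbitrary errors when the variance is estimated.

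Several cases remain open. Our $\alpha_0$ is not explicit, and we do not claim that it reaches the values used in practice. We obtain no rate of convergence. The chart with normal errors and estimated variance is not covered. Neither is the adaptive quadratic statistic of Zou, Qiu and Hawkins (2009), which lacks the ordering property used in Lemma 3.

## Appendix: Proofs

### A.1. Notation and preliminary bounds

Throughout, $C$ denotes an absolute constant that may change from line to line. We fix a small $\eta>0$, on which these constants do not depend, so that every product $C\eta$ below is less than $1/100$. We then choose $\alpha_0$, so $z$ is as large as we please. Put

$$
L_0=2^{\lceil z^{3/2}\rceil},\qquad \xi=\exp(-z^2/2+C_1z),
$$

where $C_1$ is a large absolute constant. For $L\ge L_0$, we write $x\lesssim y$ if $x\le L^{C\eta}y$. Fixed powers of $z$ and of $\log L$ are thus $\lesssim1$. Integer parts are omitted.

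A *system* consists of heights $S_i$, indexed by finitely many consecutive sites, whose increments $S_i-S_{i-1}$ are independent $N(0,v_i)$ with $v_i\ge1$. Their law is $\gamma$. An *edge* $e=(k,u)$, with $k<u$, has length $|e|=\sum_{k<i\le u}v_i$ and a *level* $a_e$. It *holds* if

$$
|S_u-S_k|\le a_e|e|^{1/2}.
$$

Let $K$ be the event that all edges hold, and let $P=\gamma(\cdot\mid K)$. From Lemma 3 on, all levels lie in $J=[z-1,z+C_0+1]$. Heights on a stretch of $m$ unit-variance increments then differ by at most $2z\sqrt m$.

The chart up to time $t$ is a system on the sites $m_0,\dots,t$ with $a_{(k,u)}=h_u$. Indeed, the running means have independent increments, and $T_{k,u}=|\bar Y_{0,k}-\bar Y_{0,u}|/\{\sigma(1/k-1/u)^{1/2}\}$. After rescaling, $v_i=t(t-1)/\{i(i-1)\}$. If $\mu$ is known, then $v_i=1$.

A *block of scale $\ell$* is a set of edges with lengths in $[\ell,2\ell)$ that lie in a stretch of total variance at most $10\ell$. Scales are powers of two. The edges of scale $\ell$ that meet a stretch of variance $m$ can be grouped into at most $C(1+m/\ell)$ blocks. For a block, put

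$$
f=\max_{e=(k,u)}\frac{|S_u-S_k|}{a_e|e|^{1/2}}.
$$

We use the following published results.

- A centered Gaussian measure satisfies $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for symmetric convex $A,B$ (Royen (2014)). Setting some independent coordinates to zero can only increase $\gamma(A)$ (Anderson (1955)).
- Marginals of log-concave functions are log-concave (Prékopa (1973)).
- Under a standard Gaussian measure conditioned on a convex set, a 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Ledoux (2001)).
- The inequality $p(a)p(b)\le p(a\wedge b)p(a\vee b)$, called MTP$_2$, is preserved by marginalization. If two densities satisfy $p_1(a)p_2(b)\le p_1(a\wedge b)p_2(a\vee b)$, then $p_1$ is stochastically smaller than $p_2$ (Karlin and Rinott (1980)).

**Lemma 1** *Let $P$ be $\gamma$, possibly with some increments set to zero, conditioned on a symmetric convex set.*

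*(i) $P(A)\ge\gamma(A)$ for symmetric convex $A$. In particular, $C\log L$ blocks with levels at least $z/20$ all hold with probability at least $L^{-\eta}$.*

*(ii) Let $\chi_1,\dots,\chi_m\in[0,1]$ be $A$-Lipschitz functions of coordinates with variance at most one. Suppose that each coordinate affects at most $R$ of them, and put $\Phi=\sum\chi_i$. Then $P(\Phi\le E\Phi/2)\le\exp\{-(E\Phi)^2/(8A^2mR)\}$.*

*(iii) If the levels in a block are at least $a$, and $a$ is large, then $P(f>1)\le e^{-(a-C)^2/2}$ and*

$$
P(1-w<f\le1)\le\begin{cases}w\,e^{-a^2/2+Ca},&0<w\le1/a,\\ w\,e^{-a^2/10},&0<w\le1/4,\\ 4w,&w>0.\end{cases}
$$

**Proof.** The first assertion of (i) follows from the inequalities of Royen and Anderson. By Brownian scaling, the maximum of the standardized increments in a block has $\gamma$-mean at most $C$. Gaussian concentration now gives the tail bound in (iii), and Royen's inequality gives the rest of (i). In (ii), $\Phi$ is $A\sqrt{mR}$-Lipschitz.

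The function $G(x)=P(f\le x)$ is log-concave. Hence, for $w\le\rho$,

$$
G(1)-G(1-w)\le\log G(1)-\log G(1-w)\le-\frac w\rho\log G(1-2\rho).
$$

Apply the tail bound with $\rho=1/a$ and with $\rho=1/4$. □

**Lemma 2** *The limits satisfy $z\le h_t\le z+C_0$. For large $c$, the function $\lambda$ is convex and*

$$
\Pr(|N(0,1)|>c)\le\lambda(c)\le e^{-c^2/2+Cc}.
$$

*For $c\in J$, we have $1\le e^{\lambda(c)n}Z_n(c)\le(n+1)^\eta$.*

**Proof.** The last increment is independent of survival up to $t-1$, so $h_t\ge z$.

Let $h=\max(h_{t-1},h_t)$, and suppose that $h-h_t\le1/2$. If the edge $(t-1,t)$ holds and $(k,t)$ fails, then $|S_{t-1}-S_k|>h_t(\sqrt\ell-1)$, where $\ell=|(k,t-1)|$. On survival up to $t-1$, this difference is at most $h\sqrt\ell$. There are at most $C\log t$ scales. By Lemma 1(iii), the conditional probability that this happens for some $k$ with $\ell\ge\Lambda\ge8h^2$ is at most

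$$
e^{-h^2/2+Ch}\{\Lambda^{-1/2}+(h_{t-1}-h_t)_+\log t\}. \tag{A.1}
$$

For $\Lambda=8h^2$, the remaining edges form $C\log h$ blocks. Thus $\alpha\le\exp(-h_t^2/2+Ch_t)$ whenever $h_t\ge h_{t-1}$ or $t=m_0+1$. This gives $h_t\le z+C_0$ at these times, and hence at all times.

Convexity of $\lambda$ follows from Prékopa's theorem. The lower bound on $\lambda$ uses only the edges of length one. The upper bound follows from Royen's inequality, since $Cn$ blocks contain all edges.

Submultiplicativity gives $Z_n\ge e^{-\lambda n}$. The edges that cross the midpoint of $[0,2n]$ form $C\log(2n)$ blocks, so $Z_{2n}\ge Z_n^2(2n)^{-\eta/4}$. Iterating this inequality gives the last bound. □

### A.2. Influence of a short stretch

Let $P^x$ be the conditional law of the heights, given that they equal $x$ on an interval $I$. Write $P^w$ when $x$ is the constant $w$.

**Lemma 3** *Let $1\le m\le L$, let $I$ have at most $m$ sites, and let $O$ be the set of sites at distance at least $m$ from $I$. Assume unit variances within distance $2m$ of $I$. If $\|x\|_\infty\le w$, then $P^{-w}\le P^x\le P^w$ stochastically, and*

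$$
\|P^x|_O-P^0|_O\|_{TV}\lesssim w/\sqrt m+L^{-10}.
$$

*In particular, taking $I=\{i\}$ gives $P(|S_j-S_i|\le w)\lesssim w/\sqrt m+L^{-10}$ when $|j-i|=m$.*

**Proof.** The density of the heights is a product of log-concave functions of differences, so it is MTP$_2$. This gives the stochastic ordering.

Let $p_x$ be the density on $O$. Then $p_{-w}(a)p_x(b)\le p_{-w}(a\wedge b)p_x(a\vee b)$. Consequently, if $p_x>p_{-w}$ at a point, then $p_x\ge p_{-w}$ at all larger points. The total variation distance between $p_x$ and $p_{-w}$ is therefore attained on an increasing set. By stochastic ordering, it is at most the distance between $p_w$ and $p_{-w}$. Since $p_w$ is a translate of $p_0$, it suffices to bound the effect of adding $w\le\sqrt m$ to all heights on $O$ under $P^0$.

Before conditioning, write each increment outside $I$ and within distance $2m$ of it as $X_i'+X_i''/\log L$. Here the summands are independent centered normal variables and $X_i''\sim N(0,1)$. Set both to zero inside $I$. Lemma 1 applies in this larger space. Except with probability $L^{-11}$, the second summands contribute at most $|e|^{1/2}$ to each edge in this region.

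Put $\ell_0=mL^{-5\eta}$. Call an increment *free* if every edge of length at most $\ell_0$ that covers it has $X'$-sum at most $(z/2)|e|^{1/2}$ in absolute value. If $\ell_0<1$, every increment is free. Otherwise, let $\chi_i$ be the margin by which the level $z/2$ is met, clipped to $[0,1]$. Then $E\chi_i\ge L^{-\eta}$, and Lemma 1(ii) applies with $A=1$ and $R=3\ell_0$. So, except with probability $L^{-11}$, at least $mL^{-\eta}/2$ of the $m$ increments next to $I$ are free, on each side where $O$ is nonempty.

Let $V$ be the height function that is 0 on $I$, is 1 on $O$, and changes by equal amounts at the free increments on each side. It depends only on $X'$. Adding $wV$ translates $X''$ by a vector of norm $y\lesssim w/\sqrt m$.

Outside the exceptional events, adding $\pm wV$ does not violate any edge of length at most $\ell_0$. Such an edge is either unchanged, or covers a free increment and changes by at most $|e|^{1/2}$. A longer edge changes by at most $w$, and only if it has an endpoint outside $O$. By Lemma 1(iii), the probability of any violation is

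$$
\lesssim L^{-11}+\sum_{\ell\ge\max(\ell_0,1)/2}(1+m/\ell)\,w/\sqrt\ell\ \lesssim\ L^{-11}+w/\sqrt m .
$$

Finally, condition on everything except the coordinate of $X''$ along the translation. This coordinate is standard normal, restricted to an interval. Its total variation distance from its translate by $y$ is the largest mass of an interval of length $y$. That mass is at most $Cy$ plus $C$ times the mass within $y$ of an endpoint. The expectation of the latter is the violation probability just bounded. □

Call site $i$ *$(H,r)$-exposed on the right* if either $S_j\le S_i+H$ for all $i<j\le i+r$, or $S_j\ge S_i-H$ for all such $j$. Exposure on the left is defined in the same way.

**Lemma 4** *Assume unit variances within distance $3r$ of the sites concerned.*

*(i) Let $1\le H\le\sqrt r$ and $r\le L$. Among $r$ consecutive sites that are followed by $r$ further sites, the expected number exposed on the right is $\lesssim r(H/\sqrt r)^{1/4}$. The same holds on the left.*

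*(ii) If $t_0$ is the last site, $H\ge L_0$ and $r\ge H^2$, then $t_0$ is exposed on the left with probability at most $C(\log H/\log r)^2$.*

**Proof.** (i) By symmetry, count the sites $i$ with $S_j\ge S_i-H$ for $i<j\le i+r$. Divide the stretch into parts of length $r'=H\sqrt r$. Let $R_a$ be the range of the heights of the counted sites in part $a$. Their minimum is at least the corresponding maximum in any earlier part, less $H$. Telescoping gives $\sum_a(1+R_a/H)\lesssim\sqrt r/H$.

Let $D$ be the number of ordered pairs of sites that lie in the same part and whose heights differ by at most $H$. Lemma 3 gives $ED\lesssim rH\sqrt{r'}$. Group the counted sites of each part into height intervals of width $H$. By the Cauchy–Schwarz inequality, their number is at most $\{D\sum_a(1+R_a/H)\}^{1/2}$, and (i) follows.

(ii) Set $S_{t_0}=0$, $r_1=H^2$ and $r_{i+1}=r_i^{1+C\eta}$. Condition on the heights in $[t_0-r_i,t_0]$, which are at most $2z\sqrt{r_i}$ in absolute value. Apply Lemma 3 with $L=r_{i+1}$. If $C$ is large, the conditional law of $S_{t_0-r_{i+1}}$ is within $1/10$, in total variation, of a symmetric law that gives mass at most $1/10$ to $[-H,H]$. So this height is at most $H$ with conditional probability at most $3/4$.

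There are at least $(C\eta)^{-1}\log(\log r/\log r_1)-1$ such steps. Multiplying the bounds proves (ii), since $\eta$ is small. □

Define the *boundary rate* of an edge by $\pi_e=\partial\log\gamma(K)/\partial a_e$. The set $K$ is a polytope, and faces that belong to different edges are not parallel. Hence, for continuous $U$,

$$
\partial P(U)/\partial a_e=\pi_e\{\rho_e(U)-P(U)\}, \tag{A.2}
$$

where $\rho_e$ is the normalized Gaussian surface measure on the two faces of $e$. Letting $w\downarrow0$ in Lemma 1(iii) shows that the rates in a block sum to at most $\xi$.

**Lemma 5** *Consider a system that ends at $t_0$ and has unit variances on its last $3\Lambda$ sites, where $\Lambda\le\delta^{-2}L^4$. Suppose that all edges starting in the last $\Lambda$ sites have levels in an interval of length $\delta$. Let $1\le\ell_1\le L$. Then those among them that end in the last $3L$ sites and have length at least $\ell_1$ satisfy $\sum\pi_e\lesssim\xi L/\ell_1$.*

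**Proof.** Counting blocks gives the bound for the scales up to $L^{12}$.

Take a block of scale $\ell>L^{12}$, put $r=\sqrt\ell$, and set $S_{t_0}=0$. Suppose that $S_u-S_k$ is nearly at its upper bound for an edge $(k,u)$ of the block. The edges $(k,j)$ with $t_0-r\le j\le u$ hold, so $S_j\le S_u+2\delta\sqrt\Lambda\le S_u+2L^2$. The heights after $u$ are within $2z\sqrt{3L}$ of zero. The lower bound is treated in the same way. Thus, for small $w$, the event $\{1-w<f\le1\}$ implies that $t_0$ is $(L^3,r)$-exposed on the left.

Now condition on the heights $x$ in $[t_0-r,t_0]$, and note that $\|x\|_\infty\le2z\sqrt r\le\sqrt\ell$. If $f>1-2/z$, then $|S_k|>(z-4)\sqrt{t_0-k}$ for some starting site $k$ of the block. By the ordering in Lemma 3 and the tail bound under $P^0$, this has $P^x$-probability at most $e^{-(z-C)^2/2}$. The measure $P^x$ is log-concave, so the argument for Lemma 1(iii) gives $P^x(1-w<f\le1)\le\xi w$ for small $w$.

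By Lemma 4(ii), the rates in the block sum to at most $C\xi(\log L/\log\ell)^2$. The sum of these bounds over dyadic $\ell>L^{12}$ is at most $C\xi\log L$. □

### A.3. Survival under a constant limit

Fix $c\in J$, and write $\lambda=\lambda(c)$. A *past* is a finite collection $y=(y_k)$ of real numbers indexed by negative integers. Define $N_n(y)$ to be $e^{\lambda n}$ times the probability that the event defining $Z_n(c)$ occurs and that

$$
|W_u-y_k|\le c\sqrt{u-k}\quad\text{for all }1\le u\le n\text{ and all }k.
$$

We also call these constraints edges. By Lemma 2, $0\le N_n(y)\le(n+1)^\eta$.

**Lemma 6** *Uniformly in $y$, $|N_L(y)-N_{L-1}(y)|\lesssim1/L$.*

**Proof.** Let $D_i=L^{\kappa_i\eta}$ for $i=1,\dots,4$. Here $\kappa_1,\dots,\kappa_4$ are absolute constants, chosen in this order, each large relative to the earlier ones. Let $D$ be the largest power of two not exceeding $L/D_4^2$. For $d=1,2,4,\dots,D$, we show that $N_n$ has almost no component at frequencies near $1/d$. Put

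$$
s=\sqrt d/D_1,\qquad H=z\sqrt d,\qquad r=dD_2,\qquad q=D_3/L,\qquad \ell_0=L/D_4 .
$$

*Step 1: pieces.* Call a path of length $d$ or $2d$ an *admissible piece* if its edges hold at level $c$, and those with an endpoint at either end of the piece hold at level $z/10$. For $\tau=1,2$, let $p_\tau(x)$ be $e^{\lambda\tau d}$ times the Gaussian density of the total increment, restricted to admissible pieces of length $\tau d$.

The function $p_\tau$ is even and log-concave. By Lemmas 1 and 2, its integral is between $L^{-C\eta}$ and $L^{C\eta}$. After normalization, its standard deviation is at most $\sqrt{2d}$. By Lemma 3, this standard deviation is at least $\sqrt d\,L^{-C\eta}$.

An even log-concave probability density with standard deviation $\nu$ lies between $1/(C\nu)$ and $C/\nu$ on $[-\nu/C,\nu/C]$. Therefore

$$
2/D_1\le p_2(x)/p_1(x)\le D_1/2\qquad\text{for }|x|\le s. \tag{A.3}
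$$

*Step 2: markers.* Independently of the path, give each increment label 1 with probability $q$, label 2 with probability $q$, and otherwise no label. Suppose that the increment after site $p\ge L/4$ has label $\tau$, and put $p'=p+\tau d$. We call $[p,p']$ a *marker* if the following conditions hold.

(a) Its *zone* $[p-\ell_0,p'+\ell_0]$ lies inside the path and contains no other label.

(b) The piece on $[p,p']$ is admissible, and $|W_{p'}-W_p|\le s$.

(c) The edges $(j,p)$ and $(p',j)$ in the zone hold at level $z/10$.

(d) Site $p$ is not $(H,r)$-exposed on the left, and site $p'$ is not $(H,r)$-exposed on the right.

Let $M$ be the number of markers. For $L/2\le n\le2L$, let $P_n$ be the law of the walk conditioned on the event defining $Z_n(c)$. We claim that

$$
D_3/D_1^3\le M\le10D_3 \tag{A.4}
$$

except with $P_n$-probability $L^{-10}$.

To see this, take $p\in[L/4,L/3]$ and $\tau=1$. Strengthen (b) and (c) by replacing $z/10$ with $z/10-1$, and $s$ with $s/2$. By Lemma 1(i), they then hold with probability at least $2D_1^{-2}$. By Lemma 4(i), condition (d) with $2H$ in place of $H$ fails with probability at most $D_1^{-2}$, on average over $p$.

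Taking the minimum of the clipped margins gives functions $\chi_p\in[0,1]$ that equal one under the strengthened conditions and vanish unless (b)–(d) hold. They satisfy Lemma 1(ii) with $A=D_2$ and $R=4\ell_0$. Thus at least $L/(CD_1^2)$ sites satisfy (b)–(d), except with probability $\exp(-L^\eta)$.

Now cut the path into cells of length $3\ell_0$. Given the path, a cell contains the start of a marker with probability at least $q/2$ times the number of such sites in it. These events are independent for cells at least three apart. Chernoff's bound gives the lower bound in (A.4). It also gives the upper bound, because $M$ is at most the number of labels.

*Step 3: classes.* Replace a marker by any admissible piece of either length with the same total increment. Give the new piece the appropriate label on its first increment and no other label, and leave all other increments unchanged. By (a), this operation neither creates nor destroys any other marker. Such replacements divide the labelled paths of all lengths into classes.

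Weight paths of length $n$ by $e^{\lambda n}$ times their probability law. Conditionally on a class, the types of its $M$ markers are independent, with odds $(1-2q)^dp_2(x)/p_1(x)$. By (A.3), these odds lie in $[1/D_1,D_1]$. So the length of a path in the class is a constant plus $d$ times a sum of $M$ independent Bernoulli variables.

Call a class *good* if (A.4) holds, some member has length in $[L/2,2L]$, and every member satisfies all the constraints defining $N_n(y)$ at its own length $n$. Write $N_n=A_n+E_n$, where $A_n$ is the contribution of the good classes. The total mass of $A$ is at most $L^2$. The Bernoulli representation and (A.4) give

$$
\Big|\sum_nA_ne^{in\omega}\Big|\le L^2\exp\{-M_*/(CD_1)\}\le L^{-10}\quad\text{if }1/2\le|d\omega|\le\pi, \tag{A.5}
$$

where $M_*=D_3/D_1^3$.

*Step 4: the remainder.* We show that

$$
0\le E_n\lesssim d/L\qquad\text{for }L/2\le n\le2L. \tag{A.6}
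$$

Suppose that a path satisfies all constraints and (A.4), but that another member of its class violates a constraint. Take a shortest violated edge $(k,u)$ of that member.

This edge does not lie within a single zone, by (b), (c) and the triangle inequality. Next, neither endpoint is interior to a marker. Suppose that $u$ were interior to $[p,p']$, so that $k<p-\ell_0$. The height at $u$ is within $H$ of the height at $p$. By (d), it lies between the heights at two sites of $[p-r,p)$. One of those sites would give a shorter violated edge. The argument for $k$ is symmetric.

The edge thus corresponds to an edge of the original path with the same height difference. It spans a marker, since otherwise it is unchanged. Hence it ends after $L/4$, and has at least $\ell_0$ increments outside markers. Its lengths in the two paths differ by at most $Md$. So the original edge is within

$$
w=cMd/\sqrt{\ell_0}\lesssim d/\sqrt L
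$$

of its bound.

For edges with $k\ge0$, Lemma 1(iii) shows that this has $P_n$-probability $\lesssim w/\sqrt L$. For edges with $k<0$, consider

$$
\max_{u\ge L/4,\ k<0}\{\pm(W_u-y_k)-c\sqrt{u-k}\}.
$$

Adding $w$ to all heights from $L/4$ on shifts this maximum by $\pm w$. By Lemma 3 with $I=\{0\}$, it lies in $[-w,0]$ with probability $\lesssim w/\sqrt L$. Multiplying by $e^{\lambda n}Z_n\lesssim1$ proves (A.6).

*Step 5: summing over frequencies.* Fix a smooth even function $\varphi$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Let $k_1$ be the unit mass at zero. For $d\ge2$, let $k_d$ be the sequence whose Fourier transform on $[-\pi,\pi]$ is $\varphi(d\omega)$. With $\nabla$ denoting the first difference, $\|\nabla k_d\|_1\le C/d$, and $k_d(j)$ decays faster than any power of $|j|/d$. Put $N_n=0$ for $n<0$. Then

$$
\nabla N=\nabla k_D*N+\sum_{d=1,2,4,\dots,D/2}\nabla(k_d-k_{2d})*N .
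$$

At $n=L$, the first term is $\lesssim1/D\lesssim1/L$. In the term indexed by $d$, use the decomposition $N=A+E$ for that $d$. The transform of $k_d-k_{2d}$ vanishes outside the range in (A.5), so the contribution of $A$ is negligible. So is the contribution of lengths outside $[L/2,2L]$. By (A.6), the rest is $\lesssim(1/d)(d/L)$. There are at most $C\log L$ terms. □

### A.4. Proof of Theorem 1

Put $\Psi(c)=1-e^{-\lambda(c)}$.

**Proposition 1** *Let $(h_t)$ be any sequence in $[z,z+C_0]$, and let $\alpha_t$ be the resulting conditional false alarm probabilities. Put $\underline h=\liminf h_t$ and $\bar h=\limsup h_t$. Let $0<\delta\le C_0$ satisfy $\delta\ge\bar h-\underline h$, and put $\Delta=\delta\xi L_0^{-1/25}$.*

*(i) Along any sequence of times on which $h_t\to\underline h$, we have $\liminf\alpha_t\ge\Psi(\underline h)-\Delta$.*

*(ii) Along any sequence of times on which $h_t\to\bar h$ and $(h_{t-1}-h_t)_+\log t\to0$, we have $\limsup\alpha_t\le\Psi(\bar h)+\Delta$.*

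**Proof.** Let $c=\underline h$ in (i) and $c=\bar h$ in (ii). Put $\Lambda_L=\delta^{-2}L^4$, and call an edge $(k,u)$ *$L$-recent* if $k\ge t-\Lambda_L$. Fix a large power of two $L_*$. We let $t\to\infty$ first, and $L_*\to\infty$ afterwards.

*Step 1: unit variances.* On the last $4\Lambda_{L_*}$ sites, replace the variances by one. For edges that start there, replace the level by the nearest point of $[\underline h,\bar h]$, or by $c$ if the edge ends at $t$. For other edges, keep the numerical bound $a_e|e|^{1/2}$. All levels remain in $J$.

Finitely many variances and bounds have changed, each by $o(1)$. The increments concerned are bounded on survival, and $v_t=1$ already. By Lemma 1(iii), the law conditioned on survival up to $t-1$ changes by $o(1)$ in total variation. We work with the modified system.

For dyadic $L\in[L_0,L_*]$, form the chart $\mathcal H_L$ as follows. Give level $c$ to every $L$-recent edge that ends after $t-2L$, and delete the edges ending at $t$ that are not $L$-recent. Let $\psi_L$ be the probability that an edge ending at $t$ fails, given that all edges ending before $t$ hold. We shall prove that

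$$
|\psi_{2L}-\psi_L|\lesssim\delta\xi L^{-1/16},\qquad |\psi_L-\Psi(c)|\lesssim1/L. \tag{A.7}
$$

*Step 2: old edges.* Put $t_0=t-L$. In $\mathcal H_{2L}$, delete the remaining edges ending at $t$ that are not $L$-recent. By the argument for (A.1), this changes $\psi_{2L}$ by at most $C\xi\Lambda_L^{-1/2}$.

In both charts, consider each edge $(k,u)$ that is not $L$-recent and has $t_0<u<t$. Impose its numerical bound on $|S_{t_0}-S_k|$ instead of $|S_u-S_k|$. Before and after this change, $|S_u-S_{t_0}|\le c\sqrt L$. By Lemma 1(iii), applied in both directions, the conditioned law changes in total variation by at most

$$
C\xi\sum_{\ell\ge\Lambda_L/2}\sqrt{L/\ell}\le C\delta\xi L^{-3/2}.
$$

These errors are negligible in (A.7).

The new constraints only adjust the levels of the edges $(k,t_0)$, which stay in $J$. Let $Q$ be the conditioned law of the system that ends at $t_0$, and let $y$ consist of the differences $S_k-S_{t_0}$ for $t-\Lambda_L\le k<t_0$. In both charts, the conditional alarm probability now equals

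$$
\Psi(c)-e^{-\lambda(c)}\,\frac{Q(N_L-N_{L-1})}{Q(N_{L-1})}. \tag{A.8}
$$

Write $Q_0$ for the law coming from $\mathcal H_L$, and $Q_1$ for the law coming from $\mathcal H_{2L}$.

We need the lower bound $Q(N_{L-1})\ge L^{-\eta}/2$. By Lemma 2, it suffices to bound below the probability that the $L$-recent edges crossing $t_0$ hold, under $Q$ and an independent surviving future. Those of length at most $L^5$ hold with probability at least $L^{-\eta}$. Condition on this event too.

If a longer edge $(k,u)$ fails, then

$$
\underline h\sqrt{t_0-k}-\bar h\sqrt L<|S_{t_0}-S_k|\le\bar h\sqrt{t_0-k}.
$$

There are at most $C+C\log^+(1/\delta)$ scales between $L^5$ and $\Lambda_L$. By Lemma 1(iii), such a failure has probability at most $Ce^{-z^2/10}\{1+\delta\log^+(1/\delta)\}\le1/2$. This proves the lower bound. With Lemma 6 and (A.8), it gives the second part of (A.7).

*Step 3: interpolation.* Let $U$ be $N_{L-1}$ or $N_L-N_{L-1}$, and let $\|U\|$ be its supremum in absolute value over all pasts. Interpolate linearly between the levels of $Q_0$ and $Q_1$, and write $Q$ for an intermediate law. Each level changes by at most $2\delta$. The changed edges are of three kinds.

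The first kind are $2L$-recent but not $L$-recent. They form at most $C$ blocks, so their boundary rates sum to at most $C\xi$.

The second kind are $L$-recent, end in $(t-4L,t-2L]$, and have length greater than $L^{1/4}$. By Lemma 5, their rates sum to $\lesssim\xi L^{3/4}$.

The third kind have the same range of endpoints, and length at most $L^{1/4}$. For a given endpoint $u$, their rates sum to $\lesssim\xi$. For such an edge, put $I=[u-L^{1/4},u]$ and $m=\sqrt L$, and measure heights from $S_u$. Both $\rho_e$ and $Q$ are mixtures of laws $P^x$ with $\|x\|_\infty\le2zL^{1/8}$. By Lemma 3, their marginals on $O$ differ by $\lesssim L^{-1/8}$ in total variation.

Let $B_u$ be the event that $u+m$ is $(2z\sqrt{3m},L/2)$-exposed on the right. It depends only on the heights on $O$. Outside $B_u$, the height at each site not in $O$ lies between the heights at two later sites of $O$ that precede $t_0$. The constraints that this site imposes on the future are then redundant. So, outside $B_u$, the function $U$ depends only on the heights on $O$. Consequently,

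$$
|\rho_e(U)-Q(U)|\lesssim\|U\|\{L^{-1/8}+Q(B_u)\}.
$$

Lemma 4(i) gives $\sum_uQ(B_u)\lesssim L^{15/16}$.

Integrating (A.2) and adding the three contributions, we obtain

$$
|Q_1(U)-Q_0(U)|\lesssim\delta\xi L^{15/16}\|U\|.
$$

Now $\|N_{L-1}\|\lesssim1$ and $\|N_L-N_{L-1}\|\lesssim1/L$. Substitution in (A.8) proves the first part of (A.7). Summing over dyadic $L$ gives

$$
|\psi_{L_0}-\Psi(c)|\le C\delta\xi L_0^{-1/20}+L_*^{-1/2}. \tag{A.9}
$$

*Step 4: the last limits.* Let $K$ and $K'$ be the events of survival up to $t-1$ for the system of Step 1 and for $\mathcal H_{L_0}$. Interpolating their levels and using Lemma 5 with $\ell_1=1$, we get

$$
|\log\{\gamma(K')/\gamma(K)\}|\le\delta\xi L_0^2.
$$

Let $A$ be the event that an $L_0$-recent edge ending at $t$ fails, so that $\psi_{L_0}=\gamma(A\mid K')$.

In case (i), $K'\subset K$. Hence

$$
\alpha_t\ge\gamma(A\mid K)-o(1)\ge\psi_{L_0}\exp(-\delta\xi L_0^2)-o(1).
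$$

In case (ii), $K\subset K'$. Apply (A.1) to the original chart to bound the contribution of the edges that are not $L_0$-recent. This gives

$$
\alpha_t\le\psi_{L_0}\exp(\delta\xi L_0^2)+C\delta\xi L_0^{-2}+o(1).
$$

Since $\Psi(c)\le\xi$ and $\xi L_0^3\le1$, both conclusions follow from (A.9). □

**Proof of Theorem 1 and Corollary 1.** The bounds on $h_t$ are in Lemma 2.

Times as in Proposition 1(ii) exist. If $h_t\ge h_{t-1}$ infinitely often, then the upper limit of $h_t$ along these times is $\bar h$. Otherwise $h_t$ is eventually decreasing. Its differences are then summable, so $\liminf(h_{t-1}-h_t)\log t=0$.

Since $\alpha_t=\alpha$ for all $t$, Proposition 1 gives

$$
\Psi(\underline h)-\Delta\le\alpha\le\Psi(\bar h)+\Delta. \tag{A.10}
$$

Suppose that $\delta=\bar h-\underline h>0$. By convexity and the bounds in Lemma 2,

$$
\Psi(\underline h)-\Psi(\bar h)\ge\frac{\delta\{\lambda(\bar h)-\lambda(2\bar h)\}}{2\bar h}\ge\delta e^{-z^2/2-Cz}.
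$$

For large $z$, this exceeds $2\Delta=2\delta e^{-z^2/2+C_1z}L_0^{-1/25}$, because $\log L_0$ is of order $z^{3/2}$. This contradicts (A.10). Thus $h_t$ converges to some $h^*$, and letting $\delta\downarrow0$ in (A.10) gives $\Psi(h^*)=\alpha$. The solution is unique, because $\lambda$ is convex, positive and tends to zero.

For Corollary 1, apply Proposition 1 to the frozen sequence, let $\delta\downarrow0$, and use the continuity of $\lambda$. □

### A.5. Proof of Theorem 2

We may take $\mu=0$. Put $\theta=-\log(1-\alpha)$, so that survival up to $t$ has probability $e^{-\theta(t-m_0)}$. Write $T_{k,s}$ for the statistic (2.1) with $\sigma$ replaced by one. The chart then signals when some $T_{k,s}$ exceeds $h_s\hat\sigma_s$.

(i) Every $h_t$ is positive. If the assertion fails, then $h_t\ge\beta>0$ for all $t$. Choose $a$ with $F([-a,a])\ge e^{-\theta/4}$, and an integer $b$ with $2^{1/b}\le e^{\theta/4}$. Consider the event that

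- $Y_1\in[M,M+1]$ and $Y_2\in[-M-1,-M]$;
- $|Y_j|\le a$ for $3\le j\le t$;
- each successive complete group of $b$ observations among $Y_3,\dots,Y_t$ has a sum whose sign is opposite to that of the sum of all earlier observations.

By symmetry, this event has probability at least $F([M,M+1])^2e^{-\theta t/2}$. On it, all partial sums from the second onward are bounded by $B=1+2ab$. Hence $T_{k,s}\le3B$ for $2\le k<s\le t$, while $\hat\sigma_s^2\ge2M^2/t$. So there is no signal up to $t=\lfloor\beta^2M^2/(5B^2)\rfloor$. It follows that

$$
2|\log F([M,M+1])|\ge\theta t/2-\theta m_0
$$

for all large $M$, contrary to the assumption.

(ii) Let $M_1=2$ and $M_{j+1}=M_j^3$. Let $F$ be the mixture of the uniform distributions on the sets $\{M_j\le|x|\le M_j+1\}$, with weights $p_j=\exp(-M_j^{4/3})$ for $j\ge2$ and $p_1=1-\sum_{j\ge2}p_j$. Its density is at most one, its moment generating function is finite everywhere, and (i) applies.

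Suppose that $h_s\le1/2$ for all $s\ge s_0$, where $s_0>m_0$. Put $V_s=(s-1)\hat\sigma_s^2$. On survival,

$$
V_s-V_{s-1}=T_{s-1,s}^2\le\frac{V_s}{4(s-1)},
$$

so $V_s\le CV_{s_0}s^{1/4}$.

Take $t=M_j^3$. Except with probability $2s_0e^{-M_j^4}$, the first $s_0$ observations are bounded by $M_j+1$. In that case, survival up to $t$ forces $\hat\sigma_s^2\le Cs_0M_j^{-1/4}$ for $t/2\le s\le t$. Each of these $Y_s$ must then lie within $C\sqrt{s_0}\,M_j^{-1/8}$ of the preceding running mean. Therefore

$$
e^{-\theta(t-m_0)}\le2s_0e^{-M_j^4}+\big(C\sqrt{s_0}\,M_j^{-1/8}\big)^{t/2}.
$$

The right side is $o(e^{-\theta t})$ as $j\to\infty$, a contradiction. Hence $\limsup h_t\ge1/2$. □
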